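\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\range}{range}

\title{The sharp threshold of a smooth exact penalty function\\
without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{EFOS} determined the parameter value at which Fletcher's smooth penalty function acquires nonnegative curvature at a solution of an equality-constrained problem. Their theorem requires linearly independent constraint gradients, and they left weaker qualifications for future work. We remove the qualification altogether. The regularization parameter of the multiplier estimate is chosen at each point by a scalar equation, and a term is added that is of fourth order at regular solutions. The resulting function has a locally Lipschitz gradient for all $C^3$ data. At an arbitrary KKT point we compute its least curvature exactly, in the limit of a large weight on the added term. This gives a necessary and sufficient threshold, which reduces to the known one at regular solutions. Under a second-order condition, and again with no constraint qualification, Newton's method on a single fixed penalty function converges Q-quadratically.
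\end{abstract}

\section{Introduction}

This paper concerns smooth exact penalization of
\begin{equation}\tag{NP}\label{eq:np}
  \mathop{\mathrm{minimize}}_{x\in\R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,
\end{equation}
with $f:\R^n\to\R$ and $c:\R^n\to\R^m$, when nothing is known about the rank of the constraint Jacobian. The penalty function $\phi_\sigma$ of \citet{Fletcher} substitutes a least-squares multiplier estimate, depending on a parameter $\sigma$, into the Lagrangian $L(x,\eta)=f(x)-c(x)^T\eta$.

Suppose that the linear independence constraint qualification (LICQ) holds at a Karush--Kuhn--Tucker (KKT) point $x^*$ with multiplier $y^*$. Let $P$ be the orthogonal projector onto the span of the constraint gradients at $x^*$, let $\bar P=I-P$, and let $H_*(\eta)=\nabla^2_{xx}L(x^*,\eta)$. \citet[Theorem~4]{EFOS} show that $\nabla^2\phi_\sigma(x^*)=B_\sigma(y^*)$, where
\begin{equation}\label{eq:B}
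  B_\sigma(\eta):=\bar PH_*(\eta)\bar P-PH_*(\eta)P+2\sigma P .
\end{equation}
They deduce that, at a second-order KKT point,
\begin{equation}\label{eq:old}
  \nabla^2\phi_\sigma(x^*)\succeq0
  \quad\Longleftrightarrow\quad
  \sigma\ge\tfrac12\lambda_{\max}\big(PH_*(y^*)P\big).
\end{equation}
They also regularize the multiplier estimate, and obtain R-quadratic convergence by driving the regularization to zero. Both results need LICQ at $x^*$. Relaxing it is one of the problems posed in their concluding section.

We define a function $\Phi_\beta$, consisting of their regularized function with a point-dependent regularization parameter and an extra term of weight $\beta\ge0$. Our main result, Theorem~\ref{thm:threshold}, states that at any KKT point, with multiplier set $\Lambda$,
\[
  \lim_{\beta\to\infty}\ \liminf_{x\to x^*}
  \frac{\Phi_\beta(x)-\Phi_\beta(x^*)}{\frac12\norm{x-x^*}^2}
  =\min_{\norm u=1}\ \sup_{\eta\in\Lambda}\ u^TB_\sigma(\eta)u .
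\]
The only hypothesis, besides smoothness of the data, is that a parameter $\rho$ in the construction exceeds the norm of some multiplier. The formula gives the exact threshold for $\sigma$. It covers unbounded multiplier sets, Jacobians whose rank changes at $x^*$, and solutions at which no single multiplier satisfies the second-order conditions. Under LICQ the curvature does not depend on $\beta$, and we recover \eqref{eq:old}. Theorem~\ref{thm:newton} removes LICQ from the convergence result as well, and gives a Q-quadratic rate for Newton's method.

\subsection{Related work on penalty functions}

The classical theory of $\phi_\sigma$ assumes a Jacobian of full rank \citep{Bertsekas}. Linear independence is also assumed in the extension to inequalities by \citet{EFOSb}, the complexity analysis of \citet{GEB}, and the local analysis of \citet{CGR}. \citet{Lucidi} and \citet{AFS} regularize the multiplier estimate by the constraint violation, so that LICQ is needed only at feasible points.

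The closest result we know for dependent gradients is due to \citet{XTWT}. Under a constant-rank condition, their constraint dissolving function locally has the same first- and second-order points as the constrained problem when the penalty parameter is large enough. We assume no rank condition, and our condition on $\sigma$ is necessary as well as sufficient.

The nonsmooth function $f+\rho\norm c$ is locally exact for some $\rho$ precisely when the problem is calm at the solution \citep{Burke}. Its Moreau envelope is smooth, but each evaluation requires solving a nonlinear optimization problem. \citet{HN} smooth the penalty with an additional variable. The function $\Phi_\beta$ depends only on $x$, and is computed from $f$, $c$ and their first derivatives at that point.

Tying regularization to a residual is a familiar idea from Levenberg--Marquardt methods \citep{YF} and stabilized SQP \citep{Wright,Hager}. Stabilized SQP converges quadratically in the primal-dual variables without LICQ. \citet{ISU} globalize it with a smooth primal-dual penalty, and \citet{WWH} study its primal rate. Our convergence theorem instead concerns the ordinary Newton method for an unconstrained primal function.

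\subsection{Outline}

Section~\ref{sec:def} constructs $\Phi_\beta$. Section~\ref{sec:prop} establishes its smoothness, the threshold, and its relation to the nonsmooth penalty. Section~\ref{sec:eval} explains how it is evaluated, and Section~\ref{sec:newton} treats Newton's method. Section~\ref{sec:disc} lists what remains open. Examples and the proof of the convergence theorem are in the appendix.

\section{The penalty function for degenerate constraints}\label{sec:def}

Throughout, $f$ and $c$ are three times continuously differentiable, and $\sigma,\rho>0$ are parameters. We do not require $m\le n$. Write $g=\nabla f(x)$ and $A=\nabla c(x)\in\R^{n\times m}$, omitting the argument $x$ where possible. For $\mu=\delta^2$ with $\delta>0$, set $M:=A^TA+\mu I$ and
\begin{equation}\label{eq:defs}
\begin{aligned}
  y_0&:=M^{-1}A^Tg, &\qquad w&:=\sigma M^{-1}c, &\qquad y&:=y_0-w,\\
  g_0&:=g-Ay_0, & v&:=Aw, & q&:=g-Ay=g_0+v .
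\end{aligned}
\end{equation}
The regularized function of \citet[\S6]{EFOS} is $\phi_\sigma(x;\delta)=f-c^Ty$. The definitions give
\begin{equation}\label{eq:ids}
  A^Tg_0=\mu y_0,\qquad A^Tv+\mu w=\sigma c,\qquad A^Tq=\mu y+\sigma c .
\end{equation}
In particular $g_0^Tv=\mu y_0^Tw$, and so
\begin{equation}\label{eq:R}
  R(x,\mu):=\norm q^2+\mu\norm y^2
  =\big(\norm{g_0}^2+\mu\norm{y_0}^2\big)+\big(\norm v^2+\mu\norm w^2\big).
\end{equation}
We choose $\mu$ as the solution of
\begin{equation}\label{eq:sec}
  R(x,\mu)=\rho^2\mu .
\end{equation}
The exceptional points form the closed set
\[
  \Z:=\{x \mid c(x)=0,\ g(x)=A(x)\eta\text{ for some }\norm\eta\le\rho\}.
\]

\begin{lemma}\label{lem:root}
For $x\notin\Z$, equation \eqref{eq:sec} has a unique positive root $\mu(x)$. If we put $\mu(x)=0$ on $\Z$, then $\mu$ is continuous on $\R^n$ and $C^2$ off $\Z$.
\end{lemma}

\begin{proof}
By \eqref{eq:R},
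\begin{equation}\label{eq:Theta}
  R(x,\mu)/\mu=g^T(AA^T+\mu I)^{-1}g+\sigma^2\mu^{-1}c^TM^{-1}c .
\end{equation}
This expression vanishes if $g=0$ and $c=0$. Otherwise it has a negative derivative in $\mu$ and tends to zero as $\mu\to\infty$. Its limit as $\mu\downarrow0$ is $\norm{A^\dagger g}^2$ if $c=0$ and $g\in\range(A)$, and is infinite otherwise. So a positive root exists exactly when $x\notin\Z$. It is unique, and $C^2$ by the implicit function theorem. If $\bar x\in\Z$ and $\epsilon>0$, then $R(\bar x,\epsilon)<\rho^2\epsilon$. This inequality persists near $\bar x$, where it forces $\mu(x)<\epsilon$.
\end{proof}

From now on the quantities in \eqref{eq:defs} are evaluated at $\mu=\mu(x)$. On $\Z$ we put $w=0$, $y=y_0=A^\dagger g$ and $g_0=v=q=0$, so that \eqref{eq:ids}--\eqref{eq:sec} hold everywhere. For $\beta\ge0$, the penalty function is
\begin{equation}\label{eq:Phi}
  \Phi_\beta(x):=f(x)-c(x)^Ty(x)+\beta\,\mu(x)\norm{w(x)}^2 .
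\end{equation}
It agrees with $f$ on the feasible set.

\subsection{Notation}

Let $H_i=\nabla^2c_i(x)$, $T(\eta)=\sum_i\eta_iH_i$ and $H_L(\eta)=\nabla^2f(x)-T(\eta)$. Norms are Euclidean or spectral, $\norm a_M^2=a^TMa$, and $A^\dagger$ is the pseudoinverse. We use the residual $\ell\ge0$ defined by
\begin{equation}\label{eq:ell}
  \ell^2:=\norm{g_0}^2+\norm v^2+2\mu\norm w^2 .
\end{equation}
It is positive off $\Z$, because $\ell=0$ and $\mu>0$ would give $R=0$ by \eqref{eq:ids}. From \eqref{eq:R} and \eqref{eq:sec},
\begin{equation}\label{eq:bounds}
  \norm{y_0},\norm w,\norm y\le\rho,\qquad
  \norm{g_0},\norm w_M\le\min\{\ell,\rho\delta\},\qquad
  \norm q\le\sqrt2\,\ell\le2\rho\delta .
\end{equation}
A dot denotes the derivative along a unit vector $u\in\R^n$, including the dependence through $\mu(x)$. We write $\tau=\dot\mu/\mu$.

\section{Properties of the penalty function}\label{sec:prop}

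We first show that $\Phi_\beta$ is smooth whatever the rank of $A$, and then compute its curvature at KKT points.

\subsection{Derivatives of the penalty function}

Off $\Z$, define
\[
  e:=H_L(y_0)g_0+\sigma v-T(w)v,\quad z:=\mu M^{-1}w,\quad
  \kappa:=\frac{\norm q^2}{\ell^2},\quad
  \theta:=\frac{\mu(\norm w^2-2z^Tw)}{\ell^2}.
\]
Differentiating $A^Tg_0=\mu y_0$, $Mw=\sigma c$ and $Mz=\mu w$ gives
\begin{subequations}\label{eq:dots}
\begin{align}
  M\dot y_0&=-\tau A^Tg_0+r_1, & r_1&:=\dot A^Tg_0+A^TH_L(y_0)u,\label{eq:doty}\\
  M\dot w&=\sigma A^Tu-\tau\mu w+r_2, & r_2&:=-\dot A^Tv-A^T\dot Aw,\label{eq:dotw}\\
  M\dot z&=\tau\mu(w-z)+\mu\dot w+r_3, & r_3&:=-\dot A^TAz-A^T\dot Az .
\end{align}
\end{subequations}

\begin{lemma}\label{lem:grad}
Off $\Z$ we have $\nabla\mu=2\mu e/\ell^2$ and
\begin{subequations}\label{eq:grad}
\begin{align}
  \nabla\Phi_0&=q-\sigma^{-1}H_L(y)q+\sigma^{-1}\kappa e,\label{eq:grad0}\\
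  \nabla\Phi_\beta&=\nabla\Phi_0+2\beta\big[\sigma Az-T(z)v-T(w)Az+\theta e\big].\label{eq:gradb}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Regard $x$ and $\mu$ as independent, and let
\begin{equation}\label{eq:values}
\begin{aligned}
  R_1&:=\min_\eta\ \norm{g-A\eta}^2+\mu\norm\eta^2,\\
  R_2&:=\max_\eta\ 2\sigma c^T\eta-\norm{A\eta}^2-\mu\norm\eta^2,\\
  V&:=\max_\eta\ L(x,\eta)-\tfrac1{2\sigma}\big(\norm{g-A\eta}^2+\mu\norm\eta^2-\rho^2\mu\big).
\end{aligned}
\end{equation}
The optimizers are $y_0$, $w$ and $y$. We have $R=R_1+R_2$ and $\Phi_0(x)=V(x,\mu(x))$. First derivatives of these optimal values can be taken with the optimizer held fixed. Thus $\nabla_xR=2e$ and $\partial_\mu R=\norm{y_0}^2-\norm w^2$. At $\mu=\mu(x)$, equation \eqref{eq:sec} gives
\begin{equation}\label{eq:dmu}
  \rho^2-\partial_\mu R=\frac{\ell^2}{\mu},\qquad
  \partial_\mu V=\frac{\rho^2-\norm y^2}{2\sigma}=\frac{\norm q^2}{2\sigma\mu}.
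\end{equation}
Differentiating \eqref{eq:sec} yields $\nabla\mu$. Since $\nabla_xV=q-\sigma^{-1}H_L(y)q$, the chain rule yields \eqref{eq:grad0}. Finally, the derivative of $\mu\norm w^2$ is $\dot\mu\norm w^2+2z^TM\dot w$, and \eqref{eq:dotw} gives \eqref{eq:gradb}.
\end{proof}

\begin{theorem}[Smoothness]\label{thm:smooth}
The function $\Phi_\beta$ is differentiable on $\R^n$ with a locally Lipschitz gradient, and is $C^2$ off $\Z$. Its feasible stationary points are exactly the points of $\Z$. For $\bar x\in\Z$,
\begin{equation}\label{eq:near}
  \ell(x)=O(\norm{x-\bar x}),\qquad \Phi_\beta(x)=f(\bar x)+O(\norm{x-\bar x}^2).
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:root} shows that $\Phi_\beta$ is $C^2$ off $\Z$. Fix a closed ball. On it $\mu$ and $\ell$ are bounded, and the following estimates are uniform over its points outside $\Z$ and over unit vectors $u$.

Since $e=O(\ell)$, Lemma~\ref{lem:grad} gives $\tau=O(1/\ell)$. We have $\norm z\le\norm w$, $\norm z_M\le\norm w_M$, $\norm{M^{-1/2}}\le1/\delta$ and $\norm{M^{-1/2}A^T}\le1$. With \eqref{eq:bounds}, these imply
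\begin{equation}\label{eq:rbound}
  \norm{M^{-1/2}r_i}\le2\rho\norm{\dot A}+\norm{H_L(y_0)}\qquad(i=1,2,3).
\end{equation}
Multiplying the equations \eqref{eq:dots} by $M^{-1/2}$, we find in turn that $\norm{\dot y_0}_M$, $\norm{\dot w}_M$ and $\norm{\dot z}_M$ are $O(1)$.

Say that a quantity has \emph{order} $j\in\{0,1\}$ if it is $O(\ell^j)$ and its derivative is $O(\ell^{j-1})$. Because $\norm a_M^2=\norm{Aa}^2+\delta^2\norm a^2$ and $\ell=O(\delta)$, the vectors $y_0,w,y,z$ have order $0$. So do the matrices $H_L$ and $T$ evaluated at them. The vectors $g_0$, $v$ and $\delta w$ have order $1$, since their derivatives are
\[
  H_L(y_0)u-A\dot y_0,\qquad \dot Aw+A\dot w,\qquad \tfrac12\tau\delta w+\delta\dot w .
\]
The same holds for $Az$ and $\delta z$, and hence for $q$ and $\ell$. Dividing a quantity of order $1$ by $\ell$ gives order $0$, so $\kappa$ and $\theta$ have order $0$. Multiplication by a quantity of order $0$ preserves order. By \eqref{eq:grad}, $\nabla\Phi_\beta$ has order $1$.

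Let $G=\nabla\Phi_\beta$ off $\Z$ and $G=0$ on $\Z$. Both $G$ and $\ell$ are $O(\delta)$, so they are continuous. They vanish on $\Z$ and have bounded derivatives elsewhere in the ball. Hence they are Lipschitz on the ball: if a segment meets $\Z$, apply the mean value inequality between each endpoint and the nearest point of $\Z$ on the segment. This proves the first part of \eqref{eq:near}. For $\bar x\in\Z$, $s=x-\bar x$ and $y=y(x)$, Taylor expansion about $x$ gives
\[
  \Phi_\beta(x)-f(\bar x)=L(x,y)-L(\bar x,y)+O(\ell^2)=q^Ts+O(\norm s^2)=O(\norm s^2).
\]
Thus $\nabla\Phi_\beta=G$ everywhere. At a feasible point outside $\Z$ we have $w=z=0$, and \eqref{eq:grad} reduces to $g_0$, which has norm $\ell>0$.
\end{proof}

Twice differentiability cannot be achieved by any exact penalty that agrees with $f$ on the feasible set; see Appendix~\ref{app:ex}.

\subsection{Optimality conditions}

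Without LICQ, the second-order conditions must allow the multiplier to depend on the direction \citep{BS}.

\begin{definition}[First-order KKT point]
A feasible point $x^*$ is a first-order KKT point if $\Lambda:=\{\eta\mid A_*\eta=g(x^*)\}$ is nonempty, where $A_*:=A(x^*)$. Then $\Lambda=y^*+\ker(A_*)$, where $y^*:=A_*^\dagger g(x^*)$ is the multiplier of least norm.
\end{definition}

\begin{definition}[Second-order KKT point]
A first-order KKT point is a second-order KKT point if $\sup_{\eta\in\Lambda}u^TH_*(\eta)u\ge0$ whenever $A_*^Tu=0$. It is second-order sufficient if this supremum is positive for every such $u\ne0$.
\end{definition}

With $P=A_*A_*^\dagger$ and $B_\sigma$ as in \eqref{eq:B}, let
\[
  b_\sigma(u):=\sup_{\eta\in\Lambda}u^TB_\sigma(\eta)u\in(-\infty,+\infty].
\]
This function is lower semicontinuous and homogeneous of degree two. The threshold will be
\begin{equation}\label{eq:sbar}
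  \bar\sigma:=\tfrac12\sup_{\norm{Pu}=1}\ \inf_{\eta\in\Lambda}\
  u^T\big(PH_*(\eta)P-\bar PH_*(\eta)\bar P\big)u
  =-\tfrac12\inf_{\norm{Pu}=1}b_0(u),
\end{equation}
with $\bar\sigma=-\infty$ if $P=0$. In place of the least eigenvalue of a Hessian we use the least curvature
\[
  \gamma_\beta:=\liminf_{x\to x^*}\frac{\Phi_\beta(x)-f(x^*)}{\frac12\norm{x-x^*}^2}.
\]
It is nondecreasing in $\beta$. We denote its limit as $\beta\to\infty$ by $\gamma_\infty$.

\begin{lemma}\label{lem:limit}
Let $x^*$ be a first-order KKT point and let $\rho>\norm{y^*}$. Then $\delta(x)=O(\norm{x-x^*})$. Suppose further that $x_k=x^*+t_ku_k$, where $t_k\downarrow0$ and the unit vectors $u_k$ tend to $u$, and that $\mu\norm w^2=o(t_k^2)$ at $x_k$. Then $v(x_k)/t_k\to\sigma Pu$ and
\begin{equation}\label{eq:limit}
  \frac{\Phi_0(x_k)-f(x^*)}{\frac12t_k^2}\to u^TB_\sigma(\eta)u
  \qquad\text{for every }\eta\in\Lambda .
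\end{equation}
In particular, the limit equals $b_\sigma(u)$.
\end{lemma}

\begin{proof}
Using $y^*$ as a trial point in $R_1$ gives
$\rho^2\mu=R\le\norm{g-Ay^*}^2+\mu\norm{y^*}^2+\ell^2$.
The first claim follows from \eqref{eq:near}.

Drop the index on $t_k$. We have $v=O(t)$ and $\mu w=\delta\cdot\delta w=o(t^2)$. The identity $A^Tv+\mu w=\sigma c$ then gives $A_*^T(v-\sigma tu_k)=O(t^2)$, so $Pv/t\to\sigma Pu$. The vector $\bar Pv=\bar P(A-A_*)w$ is $O(t\norm w)$, and its norm is also at most $\rho\delta$. Multiplying the two bounds,
\[
  \norm{\bar Pv}^2=O(t\,\delta\norm w)=o(t^2).
\]
Hence $v/t\to\sigma Pu$.

By \eqref{eq:ids}, $\sigma c^Ty_0=g^Tv$ and $\sigma c^Tw=\norm v^2+\mu\norm w^2$. Therefore, for any $\eta$,
\[
  \Phi_0=L(x,\eta)+\sigma^{-1}\big[\norm v^2-(g-A\eta)^Tv+\mu\,\eta^Tw+\mu\norm w^2\big].
\]
Fix $\eta\in\Lambda$ and write $H=H_*(\eta)$. Then $L(x_k,\eta)=f(x^*)+\frac12t^2u^THu+o(t^2)$ and $g-A\eta=tHu+o(t)$. The quotient in \eqref{eq:limit} thus tends to $u^THu-2u^THPu+2\sigma\norm{Pu}^2$, which is $u^TB_\sigma(\eta)u$.
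\end{proof}

\begin{theorem}[Threshold without constraint qualifications]\label{thm:threshold}
Let $x^*$ be a first-order KKT point of \eqref{eq:np}, and let $\rho>\norm{y^*}$ and $\sigma>0$. Then
\begin{subequations}
\begin{gather}
  \gamma_\infty=\min_{\norm u=1}b_\sigma(u);\label{eq:Ta}\\
  \gamma_\infty\ge0\iff x^*\text{ is a second-order KKT point and }\sigma\ge\bar\sigma;\label{eq:Tb}\\
  \gamma_\beta>0\text{ for all large }\beta\iff x^*\text{ is second-order sufficient and }\sigma>\bar\sigma.\label{eq:Tc}
\end{gather}
\end{subequations}
If $x^*$ is second-order sufficient, then $\bar\sigma<+\infty$. If $\gamma_\beta>0$, then $x^*$ is a strict local minimizer and an isolated stationary point of $\Phi_\beta$. If $\sigma<\bar\sigma$, then $x^*$ is not a local minimizer of $\Phi_\beta$ for any $\beta$.
\end{theorem}

\begin{proof}
Proof of ``$\ge$'' in \eqref{eq:Ta}: We may assume $\gamma_\infty<\infty$. Choose $x_k=x^*+t_ku_k$ with $t_k\downarrow0$, $\norm{u_k}=1$ and
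\[
  \Phi_0(x_k)+k\,\mu(x_k)\norm{w(x_k)}^2-f(x^*)\le\tfrac12t_k^2(\gamma_\infty+1/k).
\]
By \eqref{eq:near}, $\Phi_0(x_k)-f(x^*)=O(t_k^2)$, so $\mu\norm w^2=o(t_k^2)$. Along a subsequence $u_k\to u$, and Lemma~\ref{lem:limit} gives $b_\sigma(u)\le\gamma_\infty$.

Proof of ``$\le$'' in \eqref{eq:Ta}: Let $u$ be a unit vector with $b_\sigma(u)<\infty$. Define $\chi\in\R^m$ by $\chi_i=u^T\nabla^2c_i(x^*)(u-2Pu)$. As a function of $\eta$, $u^TB_\sigma(\eta)u$ is a constant minus $\chi^T\eta$. It is bounded above on $y^*+\ker(A_*)$, so $\chi\in\range(A_*^T)$.

Put $x=x^*+tu$ and $a=A_*^\dagger u$. Then $Aa=Pu+td+O(t^2)$ for a fixed vector $d$, and Taylor expansion gives
\[
  c-tA^TAa=t^2\big(\tfrac12\chi-A_*^Td\big)+O(t^3).
\]
The vector in parentheses lies in $\range(A_*^T)$, so it equals $A_*^TA_*a'$ for some $a'$. Let $\tilde w=\sigma(ta+t^2a')$. Since $\mu=O(t^2)$,
\[
  M(w-\tilde w)=\sigma c-A^TA\tilde w-\mu\tilde w=O(t^3).
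\]
As $M\succeq\mu I$, it follows that $\mu\norm w\le\norm{M(w-\tilde w)}+\mu\norm{\tilde w}=O(t^3)$. With $\norm w\le\rho$ we obtain $\mu\norm w^2=O(t^3)$. Thus Lemma~\ref{lem:limit} applies along this ray, and the last term of \eqref{eq:Phi} does not affect the limit. Hence $\gamma_\beta\le b_\sigma(u)$ for every $\beta$.

Proof of \eqref{eq:Tb} and \eqref{eq:Tc}: If $Pu=0$, then $b_\sigma(u)=\sup_{\eta\in\Lambda}u^TH_*(\eta)u$. Also,
\[
  \inf_{\norm{Pu}=1}b_\sigma(u)=2(\sigma-\bar\sigma).
\]
With homogeneity and \eqref{eq:Ta}, these two facts give \eqref{eq:Tb}. They also show that the right side of \eqref{eq:Tc} makes $b_\sigma$ positive on the unit sphere. Its minimum there is attained, so $\gamma_\infty>0$. Conversely, if $\gamma_\infty>0$, then $b_\sigma(u)\ge\epsilon\norm u^2$ for some $\epsilon>0$. So $x^*$ is second-order sufficient and $2(\sigma-\bar\sigma)\ge\epsilon$.

Proof of the remaining claims: At a second-order sufficient point, the open sets $\{u\mid b_\sigma(u)>0\}$ increase with $\sigma$ and cover the unit sphere. One of them contains it, so $\bar\sigma<+\infty$. If $\gamma_\beta>0$, then $x^*$ is a strict local minimizer of $\Phi_\beta$, and it is second-order sufficient by \eqref{eq:Tc}. Lemma~\ref{lem:euler} in the appendix, whose proof does not use the present theorem, then gives $\nabla\Phi_\beta(x)^T(x-x^*)>0$ for nearby $x\ne x^*$. Finally, $\sigma<\bar\sigma$ implies $\gamma_\beta\le\gamma_\infty<0$ by \eqref{eq:Tb}.
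\end{proof}

Under LICQ we have $w=O(\norm{x-x^*})$, so the added term is $O(\norm{x-x^*}^4)$. Lemma~\ref{lem:limit} then applies in every direction and gives, for every $\beta$,
\begin{equation}\label{eq:licq}
  \Phi_\beta(x^*+s)=f(x^*)+\tfrac12s^TB_\sigma(y^*)s+o(\norm s^2).
\end{equation}
Thus \eqref{eq:Tb} reduces to \eqref{eq:old}. In general, any multiplier $\eta$ with $\bar PH_*(\eta)\bar P\succeq0$ gives the bound
\[
  \bar\sigma\le\tfrac12\lambda_{\max}\big(PH_*(\eta)P\big),
\]
although $\Phi_\beta$ is constructed without knowledge of $\eta$.

\subsection{Relation to the nonsmooth penalty}

We next consider infeasible stationary points, and minimizers that are not second-order sufficient. Let
\[
  \psi_\rho(x):=f(x)+\rho\norm{c(x)}=\max_{\norm\eta\le\rho}L(x,\eta),
  \qquad h(x):=\max_{\norm\eta\le\rho}\norm{\nabla^2_{xx}L(x,\eta)} .
\]
The stationary points of $\psi_\rho$ are the points of $\Z$ and the infeasible points at which $g+\rho Ac/\norm c=0$.

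\begin{theorem}[Stationary points and minimizers]\label{thm:calm}
The following statements hold.
\begin{enumerate}
\item[(a)] If $\sigma>4h(x)$, then $\nabla\Phi_0(x)=0$ if and only if $x$ is stationary for $\psi_\rho$.
\item[(b)] If a feasible point $x^*$ locally minimizes $\psi_\rho$ and $\sigma>h(x^*)$, then it locally minimizes $\Phi_\beta$ for every $\beta\ge0$. The same holds for global minimizers if $\sigma\ge\sup h$.
\item[(c)] A feasible local minimizer of $\Phi_\beta$ locally minimizes $\psi_{\rho(1+\beta\sigma)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proof of (a): Both properties hold on $\Z$, so let $x\notin\Z$. We have $q^Tv=g_0^Tv+\norm v^2\ge-\frac14\ell^2$ and $\norm q(\norm{g_0}+\norm v)\le2\ell^2$. Also $\norm{T(w)}\le h$, because $2T(w)=H_L(-w)-H_L(w)$. By \eqref{eq:grad0},
\[
  q^T\nabla\Phi_0
  \ge\norm q^2\Big[1+\frac{q^Tv}{\ell^2}
  -\frac h\sigma\Big(1+\frac{\norm q(\norm{g_0}+\norm v)}{\ell^2}\Big)\Big]
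  \ge\Big(\frac34-\frac{3h}\sigma\Big)\norm q^2 .
\]
Together with \eqref{eq:grad0}, this shows that $\nabla\Phi_0=0$ if and only if $q=0$. If $q=0$, then $\norm y=\rho$ and $\mu y=-\sigma c$. So $c\ne0$ and $y=-\rho c/\norm c$, and $x$ is stationary for $\psi_\rho$. Conversely, at an infeasible stationary point of $\psi_\rho$, the value $\mu=\sigma\norm c/\rho$ gives $y=-\rho c/\norm c$ and $q=0$ in \eqref{eq:defs}. It therefore solves \eqref{eq:sec}.

Proof of (b): Let $p=-q/\sigma$. By \eqref{eq:ids} and \eqref{eq:sec}, $c+A^Tp=-\mu y/\sigma$ and $g^Tq=\rho^2\mu+\sigma c^Ty$. For $\norm\eta\le\rho$,
\[
  L(x,\eta)+(g-A\eta)^Tp=\Phi_0-\frac\mu\sigma(\rho^2-\eta^Ty)
  \le\Phi_0-\frac\mu{2\sigma}(\rho^2-\norm y^2)=\Phi_0-\frac\sigma2\norm p^2 .
\]
If $h\le\sigma$ on the segment $[x,x+p]$, Taylor's theorem and maximization over $\eta$ give
\begin{equation}\label{eq:sandwich}
  \psi_\rho(x+p)\le\Phi_0(x)\le\Phi_\beta(x).
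\end{equation}
This proves the global claim. For the local claim, note that $x^*\in\Z$, so $p\to0$ as $x\to x^*$.

Proof of (c): We have $\norm y\le\rho$ and $\mu\norm w^2\le\sigma c^Tw\le\sigma\rho\norm c$. Thus $\Phi_\beta\le\psi_{\rho(1+\beta\sigma)}$, with equality at feasible points.
\end{proof}

So $\Phi_\beta$ is exact, for suitable parameters, at precisely the solutions where the nonsmooth penalty is exact. Inequality \eqref{eq:sandwich} is modeled on the corresponding one for the forward--backward envelope \citep{STP}. Part (a) is the counterpart of the feasibility test $\sigma>\norm{A^TY_\sigma}$ of \citet[Theorem~4]{EFOS}, where $Y_\sigma$ is the gradient of their multiplier estimate. The right side of that test depends on $\sigma$, and the test can fail for every $\sigma$. The condition in (a) holds on any given compact set once $\sigma$ is large.

\section{Evaluating the penalty function}\label{sec:eval}

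For a given $\mu>0$, the required vectors come from three solves with one matrix:
\[
  \begin{bmatrix}I&A\\A^T&-\mu I\end{bmatrix}
  \begin{bmatrix}g_0&v&Az\\y_0&-w&-z\end{bmatrix}
  =\begin{bmatrix}g&0&0\\0&\sigma c&\mu w\end{bmatrix}.
\]
This is the matrix used by \citet[\S4.5]{EFOS}. The third solve is needed only for the gradient when $\beta>0$.

The additional cost is the scalar equation \eqref{eq:sec}. In singular-vector coordinates, \eqref{eq:Theta} is a nonnegative combination of the functions $1/(\lambda+\mu)$ and $1/(\mu(\lambda+\mu))$ with $\lambda\ge0$. It is therefore convex and decreasing, and the scalar Newton iteration converges monotonically from any positive point to the left of the root. The derivative comes from the first two solves, since $\partial_\mu R=\norm{y_0}^2-\norm w^2$.

\section{Local convergence of Newton's method}\label{sec:newton}

At a degenerate solution, $\nabla^2\Phi_0(x)$ need not have a limit as $x\to x^*$. Newton's method nevertheless keeps its rate.

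\begin{theorem}[Quadratic convergence]\label{thm:newton}
Let $x^*$ be a first-order KKT point and let $\rho>\norm{y^*}$. Suppose that
\begin{equation}\label{eq:usosc}
  u^TH_*(\eta)u>0\quad\text{whenever}\quad
  \eta\in\Lambda,\ \ \norm\eta\le\rho,\ \ A_*^Tu=0,\ \ u\ne0 .
\end{equation}
For every sufficiently large $\sigma$, the function $\Phi_0$ is strongly convex near $x^*$ and $C^2$ on a punctured neighborhood of $x^*$. Moreover, for any fixed $K\ge0$, every iteration
\[
  x_{k+1}=x_k-W_k^{-1}\nabla\Phi_0(x_k),\qquad
  \norm{W_k-\nabla^2\Phi_0(x_k)}\le K\norm{x_k-x^*},
\]
started close enough to $x^*$ is well defined, and either terminates at $x^*$ or converges to it Q-quadratically. Under LICQ, every positive $\sigma>\bar\sigma$ is large enough.
\end{theorem}

Appendix~\ref{app:newton} contains the proof. Third derivatives of the data enter $\nabla^2\Phi_0$ only through $H_L$ and $T$ in \eqref{eq:grad0}, where they multiply vectors of size $O(\ell)$. By \eqref{eq:near}, they may be left out of $W_k$.

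If $H_*(\eta)$ is positive definite on $\ker(A_*^T)$ for just one $\eta\in\Lambda$, then \eqref{eq:usosc} can be arranged from an estimate $\bar y$ of that multiplier. Replace $f$ by $L(\cdot,\bar y)$, which leaves the solutions unchanged and shifts $\Lambda$ by $-\bar y$. The hypotheses then hold whenever $\norm{\bar y-\eta}<\rho$ and $\rho$ is small. The estimate $\bar y$ never has to be updated.

\section{Discussion and concluding remarks}\label{sec:disc}

The matrix $B_\sigma$ found by \citet{EFOS} under LICQ determines the threshold at every KKT point, once the multiplier is allowed to depend on the direction. The existence of a multiplier cannot simply be dropped. For $f=x_1$ and $c=x_2^2-x_1^3$, any differentiable function equal to $f$ on the feasible set has derivative $1$ in $x_1$ at the solution $0$.

Several questions remain. The lower bounds on $\beta$ in \eqref{eq:Tc} and on $\sigma$ in Theorem~\ref{thm:newton} come from compactness and are not explicit. Theorems~\ref{thm:calm}(a) and~\ref{thm:newton} are proved only for $\beta=0$. We have not studied parameter updates, inexact solution of \eqref{eq:sec}, or numerical performance.

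\appendix
\section{Technical details}

\subsection{Example problems}\label{app:ex}

\paragraph{The least-norm multiplier does not determine the threshold.}
Let $f=-x_2^2$ and $c=(x_1,\ x_1^2+x_2^2)$. The origin is second-order sufficient, with $\Lambda=\{0\}\times\R$ and $y^*=0$. The right side of \eqref{eq:old} suggests a threshold of zero. However,
\[
  u^TB_\sigma(\eta)u=2\sigma u_1^2-2u_2^2+2\eta_2(u_1^2-u_2^2),
\]
so $b_\sigma(u)$ is finite only when $u_1^2=u_2^2$, and $\bar\sigma=1$.

\paragraph{Twice differentiability is impossible.}
This example is of the type studied by \citet{Anitescu}. Let
\[
  f=(x_1+x_2+x_3)^2-\tfrac12x_3^2,\qquad c=(x_1^2-x_3^2,\ x_2^2-x_3^2).
\]
The feasible set consists of the lines $t(\pm1,\pm1,1)$, on which $f\ge t^2/2$. At the origin $A_*=0$ and $\Lambda=\R^2$. Since $u^TH_*(\eta)u=2f(u)-2\eta^Tc(u)$, the origin is second-order sufficient. By Theorem~\ref{thm:threshold}, it strictly minimizes $\Phi_\beta$ locally for any $\sigma,\rho>0$ and large $\beta$.

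Suppose some function equal to $f$ on the feasible set had a local minimum at $0$ and were twice differentiable there, with Hessian $2W$. Then $W\succeq0$, and $u^TWu=f(u)$ for feasible $u$. The triangle inequality for the seminorm $(u^TWu)^{1/2}$, applied to
\[
  (1,1,1)=(-1,1,1)+(1,-1,1)+(1,1,-1),
\]
would give $\sqrt{17/2}\le3\sqrt{1/2}$, which is false.

\paragraph{A spurious minimizer disappears.}
For $f=0$ and $c=x^3+x-2$, \citet[Appendix~A.1]{EFOS} find an infeasible local minimizer of $\phi_\sigma$ that persists for all $\sigma>0$. Here $h(x)=6\rho|x|$, and $x=1$ is the only stationary point of $\psi_\rho$. If $\sigma>48\rho$, Theorem~\ref{thm:calm}(a) excludes other stationary points of $\Phi_0$ in $[-2,2]$. For $|x|>2$, \eqref{eq:grad0} gives
\[
  \Phi_0'=(1+\kappa)\Big(1-\frac{cc''}{(c')^2+\mu}\Big)v\ne0,
\]
because $(c')^2-cc''=3x^4+12x+1>0$. So the solution is the only stationary point of $\Phi_0$.

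\subsection{Proof of Theorem~\ref{thm:newton}}\label{app:newton}

As in the analysis of semismooth Newton methods \citep{QS}, we need an approximate homogeneity of the gradient and a uniform bound on the inverse Hessians.

\begin{lemma}\label{lem:euler}
Let $x^*$ be second-order sufficient, $\rho>\norm{y^*}$, $\sigma>0$ and $\beta\ge0$. For small $s=x-x^*\ne0$, both $\ell$ and $\delta$ lie between positive multiples of $\norm s$. In particular $x\notin\Z$. Moreover,
\begin{subequations}
\begin{align}
  \nabla^2\Phi_\beta(x)s&=\nabla\Phi_\beta(x)+O(\norm s^2),\label{eq:E1}\\
  \nabla\Phi_\beta(x)^Ts&=2\big(\Phi_\beta(x)-f(x^*)\big)+O(\norm s^3).\label{eq:E2}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We know that $\ell\le\sqrt2\rho\delta=O(\norm s)$. Suppose $\ell=o(t_k)$ along $x_k=x^*+t_ku_k$, with $t_k\downarrow0$ and $\norm{u_k}=1$. Pass to a subsequence with $u_k\to u$ and $y(x_k)\to\eta$. Since $q=o(t_k)$, we have $\eta\in\Lambda$. Lemma~\ref{lem:limit} applies, and $v=o(t_k)$ forces $Pu=0$. So the limit in \eqref{eq:limit} is $u^TH_*(\eta)u=b_\sigma(u)>0$. On the other hand, expanding $L(\cdot,y)$ about $x_k$ gives
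\[
  \Phi_0(x_k)-f(x^*)=t_kq^Tu_k-\tfrac12t_k^2u_k^TH_L(y)u_k+O(t_k^3),
\]
so the same limit is $-u^TH_*(\eta)u$. This contradiction proves the first claim.

To prove \eqref{eq:E1} we rescale. Let $\Pi$ be the orthogonal projector onto $\ker(A_*)$. For $x=x^*+tu$, put $E=t(I-\Pi)+\Pi$ and
\[
  \hat A=AE/t,\qquad \hat c=Ec/t^2,\qquad \hat g=(g-Ay^*)/t .
\]
The functions $A\Pi$, $c$ and $g-Ay^*$ vanish at $x^*$, and so does the derivative of $\Pi c$. By Taylor's formula with integral remainder, $\hat A$, $\hat c$ and $\hat g$ extend across $t=0$ as $C^1$ functions of $(t,u)$.

For the moment treat $\hat\mu=\mu/t^2>0$ as independent. The matrix $\hat M=EME/t^2=\hat A^T\hat A+\hat\mu E^2$ is invertible even at $t=0$. Indeed, there $\hat Ma=0$ implies $\Pi a=0$ and $A_*a=\hat Aa=0$, so $a=0$. Substitution shows that $y_0=y^*+E\hat y$, $w=E\hat w$ and $z=E\hat z$, where
\[
  \hat M\hat y=\hat A^T\hat g-\hat\mu Ey^*,\qquad
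  \hat M\hat w=\sigma\hat c,\qquad
  \hat M\hat z=\hat\mu E^2\hat w .
\]
Hence $y_0$, $w$, $z$ and
\[
  g_0/t=\hat g-\hat A\hat y,\qquad v/t=\hat A\hat w,\qquad Az/t=\hat A\hat z
\]
are $C^1$ functions of $(t,u,\hat\mu)$ for $\hat\mu>0$. So are $F:=(\rho^2\mu-R)/t^2$ and $\ell^2/t^2$. So is the right side of \eqref{eq:gradb} divided by $t$, wherever $\ell^2/t^2>0$.

Now take $\mu=\mu(x)$, $\norm u=1$ and $t>0$ small. By the first claim, $(t,u,\hat\mu)$ stays in a compact set on which $\hat\mu$ and $\ell^2/t^2$ are positive. We have $F=0$, and $\partial F/\partial\hat\mu=\ell^2/\mu$ by \eqref{eq:dmu}, which is bounded away from zero. Thus $d\hat\mu/dt=O(1)$, and therefore
\[
  \frac{d}{dt}\,\frac{\nabla\Phi_\beta(x^*+tu)}{t}=O(1)
\]
uniformly in $u$. Multiplying by $t^2$ gives \eqref{eq:E1}. For $\varphi(t)=\Phi_\beta(x^*+tu)-f(x^*)$ we then have $(t\varphi'-2\varphi)'=t\varphi''-\varphi'=O(t^2)$. Integration from $0$ gives \eqref{eq:E2}.
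\end{proof}

\begin{lemma}\label{lem:hess}
Fix $x^*$ and $\rho$. There is a constant $C$, independent of $\sigma$, with the following property. If $x\notin\Z$, $\norm{x-x^*}\le1$, $\ell\le1$ and $\norm u=1$, then
\begin{equation}\label{eq:hess}
  u^T\nabla^2\Phi_0(x)u\ge u^TH_L(\tilde y)u+\frac{\norm{\dot y}_M^2}{4\sigma}-\frac C\sigma,
\end{equation}
where $\tilde y:=y-\kappa w$ satisfies $\norm{\tilde y}\le\rho$.
\end{lemma}

\begin{proof}
In this proof the implied constants do not depend on $\sigma$. Recall that $0\le\kappa\le2$. From \eqref{eq:ell} and $g_0^Tv=\mu y_0^Tw$,
\begin{equation}\label{eq:key}
  \ell^2+2\mu y^Tw=\norm q^2=\kappa\ell^2 .
\end{equation}
The bound on $\tilde y$ follows, because
\[
  \mu(\rho^2-\norm{\tilde y}^2)=\kappa\ell^2+2\kappa\mu y^Tw-\kappa^2\mu\norm w^2
  =\kappa^2(\ell^2-\mu\norm w^2)\ge0 .
\]

Freeze $\kappa$ at its value at $x$, and consider $U=V+\frac\kappa{2\sigma}(R_1+R_2-\rho^2\mu)$, with the functions in \eqref{eq:values}. On the graph of $\mu(\cdot)$, $U$ equals $\Phi_0$. By \eqref{eq:dmu}, $\partial_\mu U=0$ at $(x,\mu(x))$. Hence $u^T\nabla^2\Phi_0u$ is the second derivative of $U$ along the straight line with direction $(u,\dot\mu)$.

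Each objective in \eqref{eq:values} is quadratic in $\eta$ with Hessian $-\alpha M$, where $\alpha=-2$, $2$ and $1/\sigma$, respectively. Differentiating the optimality condition shows that the second derivative of the optimal value is the second derivative at fixed $\eta$ plus $\alpha\norm{\dot\eta}_M^2$. Thus, along the line,
\begin{gather*}
  R_1''=-2\norm{\dot y_0}_M^2+O(1),\qquad
  R_2''=2\sigma u^TT(w)u+2\norm{\dot w}_M^2+O(1),\\
  V''=u^TH_L(y)u+\sigma^{-1}\big(\norm{\dot y}_M^2+O(1)\big).
\end{gather*}
Since $\dot w=\dot y_0-\dot y$, we obtain
\[
  u^T\nabla^2\Phi_0u=u^TH_L(\tilde y)u+\sigma^{-1}\big(J+O(1)\big),\qquad
  J:=(1+\kappa)\norm{\dot y}_M^2-2\kappa\,\dot y^TM\dot y_0 .
\]

It remains to bound $J$. Subtracting \eqref{eq:dotw} from \eqref{eq:doty} gives
\begin{equation}\label{eq:Mdy}
  M\dot y=-\sigma A^Tu-\dot\mu y+r_1-r_2 .
\end{equation}
Lemma~\ref{lem:grad} gives $\sigma v^Tu=\frac12\tau\ell^2+O(\ell)$. Multiply \eqref{eq:Mdy} by $w^T$ and use \eqref{eq:rbound}, \eqref{eq:key} and $\norm w_M\le\ell$:
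\[
  w^TM\dot y=-\tfrac12\tau(\ell^2+2\mu y^Tw)+O(\ell)=-\tfrac12\kappa\tau\ell^2+O(\ell).
\]
We use this to eliminate $\kappa\tau$. Since $|\dot y^TA^Tg_0|\le\ell\norm{\dot y}_M$, equation \eqref{eq:doty} gives
\[
  2\kappa\,\dot y^TM\dot y_0=-2\kappa\tau\,\dot y^TA^Tg_0+O(\norm{\dot y}_M)
  =4\ell^{-2}(\dot y^TMw)(\dot y^TA^Tg_0)+O(\norm{\dot y}_M).
\]
Now $Mw+A^Tg_0=A^Tq+\mu w$. By $4ab\le(a+b)^2$ and the Cauchy--Schwarz inequality,
\[
  4(\dot y^TMw)(\dot y^TA^Tg_0)\le\norm{\dot y}_M^2\big(\norm q^2+\mu\norm w^2\big)
  \le(\kappa+\tfrac12)\,\ell^2\norm{\dot y}_M^2 .
\]
Therefore $J\ge\frac12\norm{\dot y}_M^2-O(\norm{\dot y}_M)\ge\frac14\norm{\dot y}_M^2-O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
By \eqref{eq:usosc}, $x^*$ is second-order sufficient, so Lemma~\ref{lem:euler} applies. By compactness there are $\epsilon,N>0$ such that
\[
  u^TH_*(\eta)u+N\norm{Pu}^2\ge3\epsilon
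  \qquad(\norm u=1,\ \eta\in\Lambda,\ \norm\eta\le\rho).
\]
Fix $\sigma$. Take any points $x_k\to x^*$ with $x_k\ne x^*$, and unit directions $u_k\to u$. Along this sequence $\dot\mu=O(\mu/\ell)\to0$ by Lemmas~\ref{lem:grad} and~\ref{lem:euler}. Also $g-A\tilde y=q+\kappa v\to0$, so the cluster points of $\tilde y$ are multipliers of norm at most $\rho$.

Let $a=A_*^\dagger u$. Then $\norm a_M\to\norm{Pu}$ and $a^TA^Tu_k\to\norm{Pu}^2$. Multiplying \eqref{eq:Mdy} by $a^T$ and using \eqref{eq:rbound} gives
\[
  \big(\norm{\dot y}_M+C_1\big)\norm a_M\ge\sigma\norm{Pu}^2-o(1),
\]
with $C_1$ independent of $\sigma$. Hence $\liminf\norm{\dot y}_M^2\ge\frac12\sigma^2\norm{Pu}^2-C_1^2$; this is trivial when $Pu=0$. By \eqref{eq:hess},
\[
  \liminf_{k\to\infty}u_k^T\nabla^2\Phi_0(x_k)u_k
  \ge\min_{\eta\in\Lambda,\ \norm\eta\le\rho}u^TH_*(\eta)u
  +\frac\sigma8\norm{Pu}^2-\frac{C+C_1^2}\sigma .
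\]
The right side is at least $2\epsilon$ once $\sigma\ge\max\{8N,(C+C_1^2)/\epsilon\}$. For such $\sigma$, we have $\nabla^2\Phi_0\succeq\epsilon I$ on a punctured neighborhood of $x^*$. Since $\nabla\Phi_0$ is Lipschitz, $\Phi_0$ is strongly convex near $x^*$.

For the iteration in the theorem, the matrices $W_k$ therefore have uniformly bounded inverses near $x^*$. With $s_k=x_k-x^*$, equation \eqref{eq:E1} gives
\[
  s_{k+1}=W_k^{-1}\big(W_ks_k-\nabla\Phi_0(x_k)\big)=O(\norm{s_k}^2),
\]
which proves local Q-quadratic convergence.

Finally, suppose LICQ holds and $\sigma>\bar\sigma$. Then \eqref{eq:defs} and $R$ are $C^2$ in $(x,\mu)$ near $(x^*,0)$, and $\partial_\mu R(x^*,0)=\norm{y^*}^2<\rho^2$. By the implicit function theorem, the continuous solution $\mu(x)$ of \eqref{eq:sec} is $C^2$ near $x^*$, and so is $\Phi_0$. By \eqref{eq:licq} and Theorem~\ref{thm:threshold}, its Hessian at $x^*$ is $B_\sigma(y^*)\succ0$. The same conclusions follow.
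\end{proof}

\end{document}
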